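\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nuis}{{}_f\dot{\mathcal{P}}_{\delta}}

\title{On the efficient information for the proportion of true null hypotheses: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiple testing, $p$-values are often described by a mixture of the uniform distribution, with weight $\theta$, and an unknown density $f$. Nguyen and Matias computed the efficient information for $\theta$ when $f$ is non increasing, and showed that it is positive exactly when $f$ vanishes on an interval. We give a short proof of their theorem, in which no projection has to be guessed or verified. Orthogonality to monomials forces the efficient score to be constant where $f$ is positive, and this identifies it as the score of a Bernoulli variable. We also recover their lower bounds on the quadratic risk, finite and infinite, from a single inequality.
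\end{abstract}

\section{Introduction}

When many hypotheses are tested at once, knowing the proportion $\theta$ of true nulls helps to calibrate error rates such as the false discovery rate of \citet{BH}. A common model treats the $p$-values $X_1,\dots,X_n$ as independent variables with density
\begin{equation}\label{eq:model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],
\end{equation}
where the density $f$ of a $p$-value under the alternative is unknown. Suppose that $f$ is non increasing, with zero set $[1-\delta,1]$. If $\delta>0$, the fraction of observations in this set, divided by $\delta$, is an unbiased estimator of $\theta$ with variance $\theta(1/\delta-\theta)/n$. This is the estimator of \citet{SS} and \citet{Storey}, with an oracle threshold. The main theorem of \citet[Theorem~1]{NM} gives the efficient score, information and influence function for $\theta$. It shows that the variance above is optimal when $\delta>0$, and that the information is zero when $\delta=0$. For estimation without any assumption on the shape of $f$, see \citet{PS}.

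The only earlier proof that we know is the original one. It starts from an explicit candidate for the projection of the ordinary score onto the nuisance tangent space. It then solves for the perturbation of $f$ that produces this candidate, which is an unbounded function involving $1/f$, checks that the perturbation is monotone and centred, and checks that the residual is orthogonal to all nuisance scores. The proof below has none of these steps. The efficient score exists by the projection theorem, so necessary conditions are enough to find it. One line shows that it is constant on $\{f>0\}$, and the constant is fixed by the fact that scores have mean zero. The only other tool is the Weierstrass approximation theorem, and the computation is the same for $\delta=0$ and $\delta>0$.

The general ideas involved are classical. Working in the orthogonal complement of the nuisance tangent space is a standard method \citep{BKRW,Tsiatis}, and the reduction of risk bounds to one-dimensional submodels is due to \citet{Stein}. That monotonicity of a density brings no first order gain in estimating the distribution function goes back to \citet{KW} and \citet{Millar}. The submodels that we use for the risk bounds come from truncating the perturbation of \citet{NM}. They preserve monotonicity because their variations are dominated by those of the density, a device also used by \citet{Sohl}.

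Section~\ref{sec:lower} states the theorem and the lower bounds on the risk. Section~\ref{sec:upper} records that the parametric rate is attained when $\delta>0$. All proofs are in Section~\ref{sec:proofs}. We do not revisit the results of \citet{NM} on cross-validated and one-step estimators.

\section{Efficient information and lower bounds for the risk}\label{sec:lower}

Fix $\delta\in[0,1)$ and put $A=[0,1-\delta)$ and $B=[1-\delta,1]$. Let $\mathcal F_\delta$ be the set of continuous non increasing densities on $[0,1]$ that are positive on $A$ and zero on $B$. The model $\mathcal P_\delta$ consists of the laws $\pr_{\theta,f}$ with density~\eqref{eq:model}, for $(\theta,f)\in(0,1)\times\mathcal F_\delta$, and the target is $\psi(\pr_{\theta,f})=\theta$. We work at a fixed $\pr=\pr_{\theta,f}$ and write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb L_2(\pr)$. Since $g$ is bounded and $g\ge\theta$, this space has the same elements as $\mathbb L_2([0,1])$. Identities between its elements hold almost everywhere, and unmarked integrals are Lebesgue integrals over $[0,1]$.

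We use the tangent sets of \citet{NM}; the general theory is in \citet[Chapter~25]{vdV}. The ordinary score for $\theta$ is $\dot l=(1-f)/g$. The set $\nuis$ of nuisance scores consists of the elements of $\mathbb L_2(\pr)$ of the form
\begin{equation}\label{eq:nuisance}
h=\frac{(1-\theta)fh_0}{g},\qquad h_0\text{ continuous and non increasing on }A,\quad \int fh_0=0,
\end{equation}
with $h=0$ on $B$. The tangent set of the model is
\[
\dot{\mathcal P}_\delta=\{\alpha\dot l+\beta h:\ \alpha,\beta\in\mathbb R,\ h\in\nuis\}.
\]
Let $\mathcal N$ be the closed linear span of $\nuis$ and $\Pi$ the orthogonal projection onto $\mathcal N$. The \emph{efficient score} is $\tilde l=\dot l-\Pi\dot l$, and the \emph{efficient information} is $\tilde I=\pr(\tilde l^{\,2})$. The functional $\psi$ is \emph{differentiable} at $\pr$ relative to $\dot{\mathcal P}_\delta$ if some $\varphi\in\mathbb L_2(\pr)$ satisfies
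\begin{equation}\label{eq:diff}
\langle\varphi,a\dot l+h\rangle=a\qquad\text{for all }a\in\mathbb R,\ h\in\nuis .
\end{equation}
In that case exactly one solution lies in the closed linear span of $\dot{\mathcal P}_\delta$. It is the \emph{efficient influence function} $\tilde\psi$.

\begin{thm}[Nguyen and Matias]\label{thm:main}
For every $\delta\in[0,1)$ and $(\theta,f)\in(0,1)\times\mathcal F_\delta$,
\begin{equation}\label{eq:main}
\tilde l=\frac1\theta-\frac{\one_A}{\theta(1-\theta\delta)}=\frac{\one_B-\theta\delta}{\theta(1-\theta\delta)}
\qquad\text{and}\qquad
\tilde I=\frac{\delta}{\theta(1-\theta\delta)} .
\end{equation}
If $\delta=0$, then $\tilde I=0$ and $\psi$ is not differentiable at $\pr$ relative to $\dot{\mathcal P}_0$. If $\delta>0$, then $\psi$ is differentiable at $\pr$ relative to $\dot{\mathcal P}_\delta$, and $\tilde\psi=\delta^{-1}\one_B-\theta$.
\end{thm}

\begin{remark}
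The function $\tilde l$ is the score for $\theta$ of the Bernoulli variable $\one_B(X_1)$, whose mean is $\theta\delta$. The proof uses neither the monotonicity of $f$ nor any $h_0$ other than a polynomial. The theorem is therefore unchanged if $h_0$ in~\eqref{eq:nuisance} is required to be bounded or smooth, or is no longer required to be monotone.
\end{remark}

We now turn to estimators. A \emph{direction} is a pair $d=(a,h)$, where $a\in\mathbb R$ and $h$ is a real multiple of a nuisance score. We keep track of the pair because, for $\delta=0$, the score $a\dot l+h$ need not determine $a$. For each direction, fix any path $P_{t,d}=\pr_{\theta+ta,f_t}$, defined for small $t\ge0$, that starts at $\pr$ and is differentiable in quadratic mean with score $a\dot l+h$. Here the $f_t$ are continuous densities vanishing on $B$; \citet{NM} take $f_t$ proportional to $(1+\tanh(th_0))f$. As negative multiples are allowed, $f_t$ may fail to be monotone. The functional $\psi$ is still well defined, being the value of the density at~$1$.

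The local quadratic risk of an estimator sequence $\hat\theta_n$ is
\[
\mathcal R=\sup_E\ \liminf_{n\to\infty}\ \max_{d=(a,h)\in E}\
\esp_{P_{1/\sqrt n,d}}\Big[n\big(\hat\theta_n-\theta-a/\sqrt n\big)^2\Big],
\]
where $E$ ranges over finite sets of directions. For $\delta>0$, the sequence is \emph{asymptotically efficient} if, for every direction $d$, the law of $\sqrt n(\hat\theta_n-\theta-a/\sqrt n)$ under $P_{1/\sqrt n,d}$ converges to $N(0,\pr(\tilde\psi^2))$. The next result is Corollary~1 of \citet{NM}, with the addition that paths leaving the model are not needed for the lower bound.

\begin{cor}\label{cor:risk}
Let $\hat\theta_n$ be any estimator sequence.
\begin{itemize}
\item[i)] We have $\mathcal R\ge\theta(1/\delta-\theta)$ if $\delta>0$, and $\mathcal R=+\infty$ if $\delta=0$. This remains true when $E$ is restricted to directions that admit a path inside $\mathcal P_\delta$.
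\item[ii)] If $\delta>0$, then $\hat\theta_n$ is asymptotically efficient if and only if
\[
\hat\theta_n=\frac1{n\delta}\sum_{i=1}^n\one_B(X_i)+o_{\pr}(n^{-1/2}).
\]
\end{itemize}
\end{cor}

\section{An upper bound for the risk (when $\delta>0$)}\label{sec:upper}

The parametric rate can be reached without knowing $\delta$ exactly. Partition $[0,1]$ into intervals $I_1,\dots,I_D$ of positive lengths $|I_k|$, let $n_k$ count the observations in $I_k$, and set $\hat\theta_{I,n}=\min_k n_k/(n|I_k|)$. The following finite sample bound implies Proposition~2 of \citet{NM}.

\begin{prop}\label{prop:hist}
If some $I_k$ is contained in $B$, then $\hat\theta_{I,n}\to\theta$ almost surely and, for every $n$,
\[
n\,\esp\big[(\hat\theta_{I,n}-\theta)^2\big]\le\sum_{k=1}^D\frac{\pr(I_k)}{|I_k|^2}.
\]
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
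Put $c=\int\tilde lf$. For each integer $j\ge0$, the function $h_0(x)=\int u^jf(u)\,du-x^j$ is allowed in~\eqref{eq:nuisance}. Since $\tilde l$ is orthogonal to the corresponding score,
\[
0=\int\tilde l\,h_0f=\int x^j\,\big(c-\tilde l(x)\big)f(x)\,dx .
\]
By the Weierstrass theorem, the finite signed measure $(c-\tilde l)f\,dx$ annihilates every continuous function on $[0,1]$, so it is zero. Thus $\tilde l=c$ on $A$.

Nuisance scores vanish on $B$ and have mean zero under $\pr$, and so does $\Pi\dot l$. Hence $\tilde l$, like $\dot l$, equals $1/\theta$ on $B$ and has mean zero. As $\pr(B)=\theta\delta$, this gives $c(1-\theta\delta)+\delta=0$, which is the formula for $\tilde l$ in~\eqref{eq:main}. The formula for $\tilde I$ follows because $\one_B$ has variance $\theta\delta(1-\theta\delta)$.

Finally, since $\dot l-\tilde l\in\mathcal N$, condition~\eqref{eq:diff} says that $\varphi\perp\mathcal N$ and $\langle\varphi,\tilde l\rangle=1$. If $\delta=0$, then $\tilde l=0$ and there is no solution. If $\delta>0$, then $\tilde l/\tilde I=\delta^{-1}\one_B-\theta$ is a solution, and it lies in the closed linear span of $\dot{\mathcal P}_\delta$.
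\end{proof}

For the corollary we quote two general results, the same as in \citet{NM}.
\begin{itemize}
\item[(a)] If $d=(a,h)$ has score $s=a\dot l+h\ne0$, then $\mathcal R\ge a^2/\pr(s^2)$, even when $E$ is restricted to real multiples of $d$. This is the local asymptotic minimax theorem \citep[Theorem~25.21]{vdV} for the square loss and the one-dimensional tangent space $\mathbb Rs$, relative to which the efficient influence function is $as/\pr(s^2)$.
\item[(b)] If $\psi$ is differentiable relative to a tangent cone, then $\hat\theta_n$ is asymptotically efficient if and only if $\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_{i}\tilde\psi(X_i)+o_\pr(1)$ \citep[Lemma~25.23]{vdV}.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Point ii) follows from (b) and Theorem~\ref{thm:main}. For i), take $\varepsilon>0$ and set
\[
w=(1-f/\varepsilon)_+,\qquad m=\int w,\qquad a=1-m\theta,\qquad s=\frac wg-m .
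\]
The function $w$ is continuous, with $0\le w\le1$ and $w(1)=1$. So $m>0$ and $a>0$, and $s$ is non zero near $1$. We have $g(s-a\dot l)=(1-m)f-(1-w)$, which integrates to zero. Since $1-w=f/\max(f,\varepsilon)$, the function $h=s-a\dot l$ is of the form~\eqref{eq:nuisance}, with $(1-\theta)h_0=1-m-1/\max(f,\varepsilon)$. From $w^2\le w$ and $g\ge\theta$ we get
\[
\pr(s^2)=\int\frac{w^2}{g}-m^2\le\frac m\theta-m^2=\frac{ma}\theta .
\]
Therefore (a) gives $\mathcal R\ge\theta a/m=\theta(1/m-\theta)$. As $\varepsilon\to0$, dominated convergence gives $m\to\delta$, and both bounds follow.

It remains to realize the multiples of $(a,h)$ inside $\mathcal P_\delta$. As $s$ is bounded and centred, the path of densities $g_t=g(1+ts)$ is differentiable in quadratic mean with score $s$. Moreover,
\[
g_t-(\theta+ta)=(1-tm)(1-\theta)f-t\min(f/\varepsilon,1).
\]
For small $t$ of either sign, the right-hand side is a continuous, strictly increasing function of $f$ that vanishes at $f=0$. Hence $g_t$ is the density of some $\pr_{\theta+ta,f_t}\in\mathcal P_\delta$. For $u\in\mathbb R$, the path $t\mapsto g_{ut}$ has direction $(ua,uh)$.
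\end{proof}

\subsection{Proof from Section~\ref{sec:upper}}

\begin{proof}[Proof of Proposition~\ref{prop:hist}]
Since $g\ge\theta$, with equality on $B$, we have $\theta=\min_k\pr(I_k)/|I_k|$. Thus
\[
(\hat\theta_{I,n}-\theta)^2\le\max_k\frac{(n_k/n-\pr(I_k))^2}{|I_k|^2}\le\sum_{k=1}^D\frac{(n_k/n-\pr(I_k))^2}{|I_k|^2}.
\]
The strong law of large numbers gives the first claim. The second follows by taking expectations, as $n_k/n$ has variance at most $\pr(I_k)/n$.
\end{proof}

\end{document}
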